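# Marginal treatment effects as roots of a polynomial: finite identification without instruments or linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the marginal treatment effect (MTE) at the margin of indifference when no covariate is excluded from the outcome equations and no functional form in the covariates is prescribed. We impose two restrictions on moments. A continuous covariate that moves the propensity score may act directly on the potential outcome in state $d$ through a polynomial with $L_d$ unknown coefficients, as location and scale changes do. At the margin, treatment may change the first $r$ cumulants of the outcome but not the next $L_0+L_1$. Under regularity conditions, the effect is then a root of an observable monic polynomial of degree $\binom{L_0+r}{r}\binom{L_1+r}{r}$. No further rank, nonlinearity, non-normality, or genericity condition is needed. Restricting one more moment generically gives point identification. With one fewer, the identified set generically contains an interval when direct effects are allowed and outcomes have locally positive densities. Under related restrictions, we obtain finite identification in a one-factor generalized Roy model, in a multi-sector Roy model, and with a binary covariate.

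## 1 Introduction

The marginal treatment effect (MTE) of Heckman and Vytlacil (2005) describes how the gain from a treatment varies with the unobserved resistance to taking it. It is usually recovered by moving an instrumental variable (IV) and attributing the whole response of the outcome to the individuals who switch treatment. A covariate that is not excluded also changes the outcomes of those who do not switch, and the two responses are then confounded.

Pan, Wang, Zhang, and Zhou (2024) define the MTE without an instrument and separate the two responses by functional form. Their outcome regressions are linear, their propensity score is nonlinear, and their MTE is additively separable. As they point out, conditional means cannot separate the responses once the outcome regressions are unrestricted. Their nonlinearity condition also excludes the usual probit or logit with a linear index. We ask what can be learned when neither equation has a prescribed form in the covariates.

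Our answer starts from a count. Suppose that a continuous covariate moves the propensity score and acts on the potential outcome $Y_d$ through a polynomial with $L_d$ unknown coefficients. An instrument has $L_d=0$, a location shifter has $L_d=1$, and a location and scale shifter has $L_d=2$. Suppose also that, for individuals at the margin of indifference, treatment changes only the first $r$ cumulants of the outcome. Those who enter the treated group are those who leave the untreated group, so every further cumulant supplies an equation.

Having as many equations as unknowns is ordinarily only an order condition. Theorem 1 shows that here it suffices for identification up to a finite set. If the outcome takes at least $L_d$ values in group $d$, then $L_0+L_1+r$ moment equations confine the effect at the margin to the roots of a monic polynomial of degree

$$N=\binom{L_0+r}{r}\binom{L_1+r}{r}.$$

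This holds for every distribution satisfying the assumptions. With an instrument, $N=1$ and we recover the local IV formula. With $L_0=L_1=r=1$, we obtain an explicit quartic.

The price is that we restrict higher moments and link the two treatment states. Our assumptions and those of Pan et al. are therefore not nested, and ours are intended for richly supported outcomes. Finite identification also cannot always be improved to point identification: we exhibit four observationally equivalent structures with four different effects.

The result has three main consequences. First, it locates the threshold for identification. One more equation generically selects the true root, and one fewer generically leaves an interval under a density condition (Theorem 2). If the data come from Heckman's (1979) normal model, enough equations always select the true root (Theorem 3). Second, because the polynomial is monic, bounded violations of our two restrictions leave a bounded identified set (Corollary 2). Third, the approach gives finite identification in three further settings:

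- a generalized Roy model with one skill factor, unobserved costs, and smooth, light-tailed outcomes (Theorem 5);
- a multi-sector Roy model with costs that depend only on covariates, provided no proper group of sectors has a stationary share (Theorem 6);
- a model with a binary location shifter, under a cumulant restriction for compliers and a condition on the two propensity scores (Theorem 7).

Most work on selection without exclusion keeps a linear outcome equation or index. Escanciano, Jacho-Chávez, and Lewbel (2016), Gao and Wang (2023), and Kim and Lee (2026) combine it with a nonlinear first stage. Honoré and Hu (2020) and Tian and Zhi (2026) derive bounds. Liu et al. (2021) use a heteroscedastic invalid instrument when neither the effect on the treated nor the selection bias varies with it. Identification by higher moments goes back to Pearson's (1894) polynomial for normal mixtures and to Reiersøl (1950). Lewbel, Schennach, and Zhang (2024) apply it to linear triangular systems with independent, non-normal errors.

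The closest results concern the Roy model. Lee and Lewbel (2013) identify the additive Roy model without costs, using neither exclusion nor identification at infinity, under a rank condition. D'Haultfœuille and Maurel (2013) recover costs from a mean version of the balance equation used below, once the outcome regressions have been identified by other means. Henry, Méango, and Mourifié (2024) bound costs under monotonicity. Recovering the outcome distributions of switchers with a valid instrument is due to Imbens and Rubin (1997) and Carneiro and Lee (2009). To our knowledge, no earlier result gives finite identification with unknown, nonadditive direct effects without a rank condition.

Section 2 gives the model, Section 3 the identification results, and Section 4 the estimators. Section 5 treats the three further settings, and Section 6 concludes. Proofs are in Appendices A–D.

## 2 Model

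We observe $(Y,D,X)$, where $Y=DY_1+(1-D)Y_0$. Following Pan et al. (2024), we write selection in reduced form,

$$D=1\{\pi(X)\ge V\},\qquad V\mid X\sim\text{Uniform}(0,1),\tag{1}$$

and define $\Delta^{\text{MTE}}(x,v)=E[Y_1-Y_0\mid X=x,V=v]$. We call the event $\{X=x,\ V=\pi(x)\}$ *the margin*. Our main object is

$$\Delta^*(x)=\Delta^{\text{MTE}}(x,\pi(x)).$$

This is the effect on the individuals whom a small policy change would move. Marginal policy-relevant treatment effects are weighted averages of it (Carneiro, Heckman, and Vytlacil, 2010; Zhou and Xie, 2019).

Fix a point $x$ around which one coordinate of $X$ varies over an interval. Let $\partial$ denote the derivative in that coordinate, with the others held fixed. Write $p_1=\pi$ and $p_0=1-\pi$, and define

$$m_{dk}(x,v)=E[Y_d^k\mid X=x,V=v],\qquad \mu_{dk}(x)=E[Y^k\mid X=x,D=d],\qquad \ell_{dk}=\frac{\partial(p_d\mu_{dk})}{\partial p_d}.$$

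We use continuous versions of conditional moments and usually omit the argument $x$. Both $\mu_{dk}$ and $\ell_{dk}$ are identified. If the covariate were an instrument, $\ell_{dk}$ would be the $k$-th moment of $Y_d$ at the margin.

A parameter is *finitely identified* if it takes only finitely many values over the structures that satisfy the assumptions and generate the data.

## 3 Identification

Fix integers $L_0,L_1\ge0$ and $r\ge1$, and let

$$K^*=L_0+L_1+r.$$

The following assumptions are imposed at the point $x$, and each is stated for an order $K\ge r$.

**Assumption R** (Relevance and regularity). *For $d=0,1$:*

*(i) $\pi$ is continuously differentiable near $x$, with $0<\pi(x)<1$ and $\partial\pi(x)\ne0$.*

*(ii) For $k\le K$, $x'$ near $x$, and $v\in(0,1)$, the function $m_{dk}(x',v)$ is continuous and $\partial m_{dk}$ exists. Both are bounded in absolute value by an integrable function of $v$.*

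*(iii) Given $X=x$ and $D=d$, $Y$ has $K+L_d$ finite moments and at least $L_d$ support points.*

**Assumption DE** (Direct effects). *For $d=0,1$, there is a polynomial $b_d(y)=\sum_{0\le l<L_d}b_{dl}y^l$ such that*

$$E[\partial m_{dk}(x,V)\mid X=x,D=d]=kE[Y^{k-1}b_d(Y)\mid X=x,D=d],\qquad 1\le k\le K.$$

The coefficients of $b_d$ are unknown and may vary freely with $x$ and $d$.

**Example 1.** Let $Y_d=y_d(X,U_d)$, with $U_d$ independent of $X$ given $V$. If $\partial y_d(x,u)=b_d(y_d(x,u))$, differentiation under the expectation gives Assumption DE. Thus $Y_d=h_d(X)+U_d$ has $L_d=1$, and $Y_d=h_d(X)+\sigma_d(X)U_d$ has $L_d=2$, for any smooth $h_d$ and $\sigma_d>0$. In the first case it is enough that

$$E[U_d^k\mid X,V]=E[U_d^k\mid V],\qquad k\le K.\tag{2}$$

For $k=1$, this is the conditional mean independence assumption of Pan et al. Larger values of $L_d$ let the covariate change the shape of the distribution.

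**Assumption TE** (Treatment effects). *At the margin, $Y_1$ and $Y_0$ have the same cumulants of orders $r+1,\dots,K$.*

This places no restriction on how the MTE varies with $x$ or $v$.

**Example 2.** In the extended Roy model, $Y_d=h_d(X)+U_d$ and $D=1\{Y_1-Y_0\ge c(X)\}$, where $(U_0,U_1)$ is independent of $X$. Let $U_0-U_1$ have a continuous, strictly increasing distribution function $F$, and put $V=F(U_0-U_1)$. At the margin $Y_1=Y_0+c(x)$, so Assumption TE holds with $r=1$.

For an arbitrary selection rule (1), it holds with $r=2$ if, given $(X,V)$, each $Y_d$ is the sum of a common factor and a normal term independent of that factor. The factor may have any law with enough moments. Heckman's normal model, which allows unobserved costs, is a special case.

We now derive the equations. Differentiating $p_1\mu_{1k}=\int_0^\pi m_{1k}\,dv$ and $p_0\mu_{0k}=\int_\pi^1m_{0k}\,dv$ gives

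$$\partial(p_d\mu_{dk})=m_{dk}(x,\pi(x))\,\partial p_d+p_dE[\partial m_{dk}(x,V)\mid X=x,D=d].\tag{3}$$

Put $a_{dl}=-p_db_{dl}/\partial p_d$. Under Assumption DE,

$$m_{dk}(x,\pi(x))=\ell_{dk}+k\sum_{l<L_d}a_{dl}\mu_{d,k+l-1}.\tag{4}$$

Define the formal series

$$\Lambda_d(z)=\sum_{k\ge0}\ell_{dk}\frac{z^k}{k!},\qquad \Gamma_{dl}(z)=\sum_{k\ge1}\mu_{d,k+l-1}\frac{z^k}{(k-1)!},\qquad G_d(z;a_d)=\Lambda_d(z)+\sum_{l<L_d}a_{dl}\Gamma_{dl}(z),$$

of which only the terms up to $z^K$ are used. Let $q(z;\delta)=\sum_{k=1}^r\delta_kz^k/k!$. Assumptions R, DE, and TE of order $K$ imply the balance equations

$$G_1(z;a_1)\equiv e^{q(z;\delta)}G_0(z;a_0)\pmod{z^{K+1}}.\tag{E$_K$}$$

At the truth, $\delta_k$ is the difference between the $k$-th cumulants of $Y_1$ and $Y_0$ at the margin. In particular, $\delta_1=\Delta^*(x)$.

Let $\theta$ collect the observables $\ell_{dk}$ for $k\le K$ and $\mu_{dk}$ for $k\le K+L_d$. Let $H_d=\det(\mu_{d,i+j})_{0\le i,j<L_d}$, with $H_d=1$ if $L_d=0$. Assumption R(iii) makes $H_d$ positive.

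**Theorem 1.** *There is a monic polynomial $\Pi(\,\cdot\,;\theta)$ of degree $N=\binom{L_0+r}{r}\binom{L_1+r}{r}$ with the following properties.*

*(i) Its coefficients are polynomials in $\theta$, $1/H_0$, and $1/H_1$ that depend only on $(L_0,L_1,r)$.*

*(ii) Whenever $H_0H_1\ne0$, the solutions of $(\mathrm E_{K^*})$ have at most $N$ distinct values of $\delta$, and each satisfies $\Pi(\delta_1;\theta)=0$.*

*Hence, under Assumptions R, DE, and TE of order $K^*$, the effect $\Delta^*(x)$ is a root of $\Pi(\,\cdot\,;\theta)$, and its identified set has at most $N$ points.*

The idea of the proof is as follows. Each $G_d$ lies in an observable linear space of dimension $L_d+1$, and multiplication by $e^q$ must carry a nonzero element of one space into the other. If solutions $\delta$ escaped to infinity, rescaling $z$ would turn both spaces into spaces of polynomials. The limit would be a rational approximation to a nonconstant $e^q$ that is more accurate than its degrees permit. The limit does not depend on the data, which is why no rank condition appears.

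When $L_0=L_1=0$, the root is the local IV estimand $\partial E[Y\mid X=x]/\partial\pi(x)$. The case of location shifts is also explicit. Let $s_d^2$ and $\tau_d$ be the variance and third central moment of $Y$ given $X=x$ and $D=d$. Put

$$Q_d=\frac{\partial(p_ds_d^2)}{\partial p_d},\qquad T_d=\frac{\partial(p_d\tau_d)}{\partial p_d},\qquad \eta=\Delta^*(x)-(\mu_{11}-\mu_{01}).$$

Here $\eta$ is the correction to the observed difference in means.

**Corollary 1.** *If Assumptions R, DE, and TE hold with $L_0=L_1=r=1$ and $K=3$, then*

$$\eta^4+3(s_1^2+s_0^2-Q_1-Q_0)\eta^2+2(T_1-T_0)\eta+3(Q_1-Q_0)(s_1^2-s_0^2)=0.\tag{5}$$

**Example 3.** The bound of four is attained. Let $Y_d=h_d(X)+\gamma_dV+\nu$, where $\nu$ is independent of $(X,V)$ and has all moments.

Given $X$ and $D=1$, the variable $\pi(X)-V$ has the same law as $V$. Given $X$ and $D=0$, so does $1+\pi(X)-V$. Making the first substitution in $Y_1$, the second in $Y_0$, or both leaves the observed distribution unchanged.

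All four structures satisfy Assumptions DE and TE of every order, with $L_0=L_1=r=1$. Their values of $\Delta^*(x)$ are distinct if $\gamma_0\gamma_1\ne0$ and $|\gamma_1|\pi(x)\ne|\gamma_0|(1-\pi(x))$.

The restrictions need not hold exactly for the polynomial to be informative.

**Corollary 2.** *Let Assumption R hold of order $K^*$, and suppose that each equality in Assumptions DE and TE of that order fails by at most $\varepsilon\le\bar\varepsilon$. Then $\Delta^*(x)$ lies within $C\varepsilon^{1/N}$ of a complex root of $\Pi(\,\cdot\,;\theta)$. The constant $C$ depends only on the observed distribution, $(L_0,L_1,r)$, and $\bar\varepsilon$.*

We next show that $K^*$ is the threshold. Let $\mu=(\mu_{dk}:d=0,1;\ 1\le k\le K^*+L_d)$. In the models of Example 1, $\mu$ can be changed by altering the law of $U_d$ at values of $V$ away from $\pi(x)$. This leaves the margin untouched, so we hold the moments at the margin fixed and state genericity in terms of $\mu$.

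**Theorem 2.** *Let $L_0+L_1\ge1$, and let Assumptions R, DE, and TE hold of order $K^*+1$. For every value of the moments at the margin, the following hold for all $\mu$ outside a closed set of Lebesgue measure zero.*

*(i) The system $(\mathrm E_{K^*+1})$ has exactly one real solution $(a_0,a_1,\delta)$. Hence $\Delta^*(x)$, $b_0$, and $b_1$ are point identified.*

*(ii) The Jacobian of $(\mathrm E_{K^*})$ with respect to $(a_0,a_1,\delta)$ is nonsingular at that solution.*

*(iii) Suppose also that, for $(x',v)$ near $(x,\pi(x))$, each $Y_d$ has a conditional density bounded below by a positive constant on a fixed interval. If the assumptions are imposed only of order $K^*-1$, the identified set for $\Delta^*(x)$ contains an open interval.*

A generic statement says nothing about a particular distribution, and methods based on higher moments often fail under normality. We therefore treat the normal model directly.

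**Theorem 3.** *Suppose the data are generated by (1) and $Y_d=h_d(X)+U_d$, where $(U_0,U_1,\Phi^{-1}(V))$ is jointly normal with positive variances and independent of $X$. Let $h_0$ and $h_1$ be continuously differentiable, and let Assumption R(i) hold. For any $L_0,L_1\ge1$ and $r\ge2$, there is a finite $K$ such that Assumptions R, DE, and TE of order $K$ point identify $\Delta^*(x)$.*

The order $K$ may depend on the data-generating process. Rival structures need not be normal, and the propensity score may be a probit with a linear index.

Under location shifts, the effect at the margin leads to the rest of the MTE curve. Let $e_d=m_{d1}(x,\pi(x))-\mu_{d1}(x)$. Under (2), it depends on $x$ only through $p=\pi(x)$, and we write $e_d(p)$.

**Corollary 3.** *Let the covariate vary over an interval $\mathcal X$, with the other covariates fixed. On $\mathcal X$, suppose that $Y_d=h_d(X)+U_d$ and that (2) and Assumptions R and TE hold of some order $K\ge r+2$. Suppose that $\delta$ is point identified and $\eta\ne0$ on a dense subset of $\mathcal X$. Then $e_0$ and $e_1$ are identified on $\pi(\mathcal X)$, and for $x\in\mathcal X$ and $v\in\pi(\mathcal X)$,*

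$$\Delta^{\text{MTE}}(x,v)=\mu_{11}(x)-\mu_{01}(x)+e_1(v)-e_0(v)+\int_{\pi(x)}^v\left\{\frac{e_1(u)}u+\frac{e_0(u)}{1-u}\right\}du.\tag{6}$$

Pan et al. note that their method does not deliver policy-relevant effects. In the extended Roy model of Example 2, Corollary 3 does. A subsidy $s$ raises participation to the value $\pi_s$ that solves $\Delta^{\text{MTE}}(x,\pi_s)=\Delta^*(x)-s$. Its effect on the new participants is the average of (6) between $\pi(x)$ and $\pi_s$. Both are identified whenever $\pi_s\in\pi(\mathcal X)$.

## 4 Estimation

The vector $\theta$ is a smooth function of the regressions of $Y^k1\{D=d\}$ on $X$ and their first derivatives. We take as given an estimator satisfying

$$\sqrt{n_h}\,(\hat\theta-\theta)\to_d\mathcal N(0,\Sigma),\qquad n_h\to\infty.\tag{7}$$

Local polynomial regression has this property with $n_h=nh^{\dim(X^C)+2}$, where $X^C$ denotes the continuous covariates, under the usual smoothness, moment, and undersmoothing conditions (Masry, 1996). This is also the rate of nonparametric local IV with the same regressors.

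Write $\vartheta=(a_0,a_1,\delta)$. Let $g(\vartheta,\theta)$ collect the coefficients of $z,\dots,z^{K^*+1}$ in $G_1-e^qG_0$.

**Theorem 4.** *Suppose (7) and the assumptions of Theorem 1 hold.*

*(i) Some root of $\Pi(\,\cdot\,;\hat\theta)$ is within $O_p(n_h^{-1/(2N)})$ of $\Delta^*(x)$.*

*(ii) Let $\Theta_n$ be a confidence set for $\theta$ that lies within $O_p(n_h^{-1/2})$ of $\theta$. The real roots of $\Pi(\,\cdot\,;\theta')$, for $\theta'\in\Theta_n$ with $H_0H_1\ne0$, form a confidence set for $\Delta^*(x)$ with at least the same coverage. This set is contained in $N$ intervals of length $O_p(n_h^{-1/(2N)})$.*

*(iii) Suppose also that the assumptions and (7) hold of order $K^*+1$, and that conclusions (i) and (ii) of Theorem 2 hold. Let $\hat\vartheta$ minimize $\|g(\,\cdot\,,\hat\theta)\|$ over a compact set with the truth in its interior. Then*

$$\sqrt{n_h}\,(\hat\vartheta-\vartheta)\to_d\mathcal N(0,\Omega\Sigma\Omega'),\qquad \Omega=(g_\vartheta'g_\vartheta)^{-1}g_\vartheta'g_\theta,$$

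*where $g_\vartheta$ and $g_\theta$ are the Jacobians at the truth.*

Parts (i) and (ii) remain valid at multiple roots. Derivatives of high moments are hard to estimate, so small values of $L_d$ and $r$ are the practical ones.

## 5 Applications to other selection models

### 5.1 Unobserved costs and unequal factor loadings

Treatment may rescale the outcome, and it then changes cumulants of all orders.

**Theorem 5.** *Let Assumptions R and DE hold of every order. In place of Assumption TE, suppose that at the margin $Y_1$ has the law of $c+\lambda Y_0$, for unknown $c$ and $\lambda\ne0$. Suppose also that, in the structure generating the data:*

*(a) the law of $Y_1$ at the margin has a density;*

*(b) the law of $Y$ given $X=x$ and $D=1$ has a density that is locally absolutely continuous on $\mathbb R$;*

*(c) both laws have a finite moment generating function near zero.*

*Then $(c,\lambda)$ is finitely identified.*

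For instance, let $Y_d=h_d(X)+\sigma_d(X)\xi$, with $\sigma_d>0$ and a skill $\xi$ that is independent of $X$ given $V$. Abrevaya and Xu (2023) study this outcome model with a valid instrument. With constant loadings $\sigma_d$, it includes the generalized Roy model $D=1\{Y_1-Y_0\ge\text{cost}(X)+\epsilon\}$ with $(\xi,\epsilon)$ independent of $X$. The unobserved cost $\epsilon$ may be correlated with skill.

Here $Y_1=c+\lambda Y_0$ for everyone with $X=x$, so the average treatment effect at $x$ equals

$$E\big[D\{Y-(Y-c)/\lambda\}+(1-D)(c+\lambda Y-Y)\,\big|\,X=x\big].$$

Under the conditions of Theorem 5, it is finitely identified without requiring the propensity score to approach zero or one. So are the effects on the treated and the untreated.

### 5.2 Many sectors

Let $Y_j=y_j(X,\xi)$ for $j=1,\dots,J$, where $\xi$ has any dimension and is independent of $X$. The individual chooses a sector $D$ that maximizes $Y_j-c_j(X)$, with $c_1=0$, and we observe $Y=Y_D$. For someone indifferent between sectors $i$ and $j$, the gain $Y_j-Y_i$ equals $c_j(x)-c_i(x)$. Let $p_j(x)=\Pr(D=j\mid X=x)$.

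**Theorem 6.** *Suppose that:*

*(a) $c_j$ and $y_j(\,\cdot\,,\xi)$ are continuously differentiable near $x$, where $|y_j|+|\partial y_j|$ is bounded by a random variable with all moments;*

*(b) $\partial y_j(x,\xi)=b_j(y_j(x,\xi))$ for a polynomial $b_j$ of degree less than $L_j$;*

*(c) ties have probability zero at $x$, and each $E[Y^k1\{D=j\}\mid X]$ is differentiable at $x$;*

*(d) $\sum_{j\in A}\partial p_j(x)\ne0$ for every nonempty proper subset $A$ of the sectors.*

*Then $(c_2(x),\dots,c_J(x))$ is finitely identified. Moments up to order $\binom S2+\max_jL_j$ suffice, where $S=J+\sum_jL_j$.*

A single covariate, excluded from nothing, thus serves for any number of sectors. Condition (d) involves only observed shares. For $J=2$, the balance equations are $(\mathrm E_K)$ with $r=1$, so Theorem 1 applies to them. A two-sector model with unknown location and scale functions and nondegenerate outcomes therefore has at most nine candidate costs at $x$.

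### 5.3 A binary covariate

Let $X\in\{0,1\}$, with any other covariates held fixed. Call individuals with $\pi(0)<V\le\pi(1)$ compliers.

**Theorem 7.** *Suppose that (1) holds, that $Y_d=h_d(X)+U_d$, and that (2) holds with $K=6r$ and finite moments. Among compliers with $X=0$, let $Y_1$ and $Y_0$ have the same cumulants of orders $r+1,\dots,6r$. If*

$$0<\pi(0)<\pi(1)<1\quad\text{and}\quad\pi(0)+\pi(1)\ne1,$$

*then the direct effects $\alpha_d=h_d(1)-h_d(0)$ are finitely identified, as is the average effect for compliers at each value of $X$.*

## 6 Conclusion

When a relevant covariate has polynomial direct effects and treatment changes finitely many cumulants at the margin, counting equations is enough to identify the effect at the margin up to a finite set. Neither an instrument nor a functional form in the covariates is required, and one further equation generically gives a unique value. The bound $N$ is attained in the quartic case. We have not determined whether observationally equivalent structures attain it in general, and we do not claim that the moment orders in Theorems 6 and 7 are minimal.

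## Appendix A. Proof of Theorem 1

Write $K=K^*$, and let $[z^k]f$ denote the coefficient of $z^k$ in $f$.

**Step 1: reduction to a matrix.** Let $\mathcal V_d$ be the complex span of $\Lambda_d,\Gamma_{d0},\dots,\Gamma_{d,L_d-1}$, modulo $z^{K+1}$. We have $\Lambda_d(0)=1$ and $\Gamma_{dl}(0)=0$. The matrix of coefficients of $1,z,\dots,z^{L_d}$ in these generators therefore has determinant $H_d/\prod_{k=1}^{L_d}(k-1)!\ne0$. So $\mathcal V_d$ has a unique basis of the form

$$E_{dj}(z)=z^j+\sum_{k=L_d+1}^Kw_{djk}z^k,\qquad 0\le j\le L_d.$$

By Cramer's rule, the $w_{djk}$ are polynomials in $\theta$ and $1/H_d$.

Treat $w$ and $\delta$ as indeterminates. Define an $(L_0+r)\times(L_0+1)$ matrix by

$$\mathbf A_{kj}(\delta,w)=[z^k](e^qE_{0j})-\sum_{i=0}^{L_1}w_{1ik}[z^i](e^qE_{0j}),\qquad L_1<k\le K,\quad 0\le j\le L_0.$$

A vector $\beta$ is in its kernel exactly when $e^q\sum_j\beta_jE_{0j}\in\mathcal V_1$. Since $G_0\ne0$, all maximal minors of $\mathbf A$ vanish at any solution of $(\mathrm E_K)$.

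Let $I\subset\mathbb Q[\delta,w]$ be the ideal of these minors. Give $\delta_k$ weight $k$ and $w_{djk}$ weight $k-j\ge1$. Then $\mathbf A_{kj}$ is homogeneous of weight $k-j$, so $I$ is homogeneous. Let $I_0\subset\mathbb Q[\delta]$ be the ideal obtained by setting $w=0$.

**Step 2: the only complex zero of $I_0$ is $\delta=0$.** We adapt the classical argument for Padé approximants of the exponential. Suppose $\mathbf A(\delta,0)$ has a nonzero null vector. Then there are polynomials $A$ and $B\ne0$ with

$$\deg A\le L_1,\qquad \deg B\le L_0,\qquad R:=A-e^qB=O(z^{K+1}).$$

Also $A\ne0$, because $e^qB$ vanishes at zero to order at most $L_0$. Direct calculation gives

$$A'B-AB'-q'AB=R'B-RB'-q'RB=O(z^K).$$

The left side is a polynomial of degree at most $L_0+L_1+r-1=K-1$, so it is zero. If $q\ne0$, then $q'AB$ is nonzero and has larger degree than $A'B-AB'$, which is impossible. Hence $\delta=0$. Conversely, $A=B=1$ shows that $\delta=0$ is a zero.

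**Step 3: $\mathbb Q[\delta]/I_0$ has dimension $N$.** We use this case of the Thom–Porteous formula (Fulton, 1998, Theorem 14.4). If a map $\mathcal E\to\mathcal F$ of vector bundles of ranks $e$ and $e+r-1$ on $\mathbb P^r_{\mathbb C}$ fails to be injective at only finitely many points, then the scheme defined by its maximal minors has length $\deg c_r(\mathcal F-\mathcal E)$.

Substitute $\delta_k=u_k^k$, and take homogeneous coordinates $(u_0:\dots:u_r)$. Then $\mathbf A(\delta,0)$ defines a map

$$\bigoplus_{j=0}^{L_0}\mathcal O(j)\longrightarrow\bigoplus_{k=L_1+1}^K\mathcal O(k).$$

By Step 2, it fails to be injective only at $(1:0:\dots:0)$. The ring $\mathbb C[u_1,\dots,u_r]$ is free of rank $r!$ over $\mathbb C[\delta]$, so the length is $r!\dim\mathbb Q[\delta]/I_0$. Thus

$$r!\,\dim\mathbb Q[\delta]/I_0=[t^r]\,\frac{\prod_{k=L_1+1}^K(1+kt)}{\prod_{j=0}^{L_0}(1+jt)}.$$

Putting $t=1/y$ shows that the right side is the sum of the finite residues of $\prod_k(y+k)/\prod_j(y+j)$. That sum is

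$$\frac{(L_0+r)!}{L_0!}\sum_{j=0}^{L_0}(-1)^j\binom{L_0}j\binom{K-j}{L_0+r}=\frac{(L_0+r)!}{L_0!}\binom{L_1+r}r=r!\,N,$$

where the first equality applies Pascal's rule $L_0$ times.

**Step 4: arbitrary data.** Choose monomials $f_1=1,f_2,\dots,f_N$ that form a basis of $\mathbb Q[\delta]/I_0$. Modulo $I$, any homogeneous polynomial in $(\delta,w)$ is a rational combination of the $f_i$ plus a sum of terms $w_{djk}\tilde f$, with $\tilde f$ homogeneous of smaller weight. By induction on the weight, the $f_i$ generate $\mathbb Q[\delta,w]/I$ as a module over $\mathbb Q[w]$.

For each complex value of $w$, the quotient of $\mathbb C[\delta]$ by the minors therefore has dimension at most $N$. So the minors have at most $N$ common zeros.

Moreover, there is an $N\times N$ matrix $\mathbf C(w)$ over $\mathbb Q[w]$ with

$$\delta_1f_i\equiv\sum_j\mathbf C_{ij}(w)f_j\pmod I.$$

At a common zero, $(f_1,\dots,f_N)'$ is a nonzero eigenvector of $\mathbf C(w)$ with eigenvalue $\delta_1$. We take $\Pi(\,\cdot\,;\theta)$ to be the characteristic polynomial of $\mathbf C(w(\theta))$. ∎

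## Appendix B. Proofs of the corollaries

**Corollary 1.** Let $\bar\mu_{dk}$ be the $k$-th central moment of $Y$ given $X=x$ and $D=d$. Apply (4) to the polynomial $(y-\mu_{d1})^k$. Accounting for the derivative of the center gives

$$E[(Y_d-\mu_{d1})^k\mid\text{margin}]=\frac{\partial(p_d\bar\mu_{dk})}{\partial p_d}+k\left(a_{d0}+\frac{p_d\,\partial\mu_{d1}}{\partial p_d}\right)\bar\mu_{d,k-1}.$$

The case $k=1$ shows that the term in parentheses is $e_d$. The second and third cumulants of $Y_d$ at the margin are therefore

$$Q_d-e_d^2\qquad\text{and}\qquad T_d+3B_de_d+2e_d^3,\qquad B_d=s_d^2-Q_d.\tag{B.1}$$

We have $\eta=e_1-e_0$. Put $\zeta=e_1+e_0$. Assumption TE becomes

$$\eta\zeta=Q_1-Q_0,\qquad 2(T_1-T_0)+3(B_1-B_0)\zeta+3(B_1+B_0)\eta+\eta(3\zeta^2+\eta^2)=0.$$

Multiplying the second equation by $\eta$ and substituting the first gives (5). ∎

**Corollary 2.** By (3), the true $\delta$ solves the exact system after two changes. The nonconstant coefficients of each $\Lambda_d$ move by $O(\varepsilon)$. The space $\mathcal V_0$ is multiplied by $\exp(\sum_{r<k\le K^*}\omega_kz^k/k!)$, with $|\omega_k|\le\varepsilon$.

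Neither change alters the determinants in Step 1 of Appendix A. The new coordinates $w$ are therefore polynomials in the errors, and they move by $O(\varepsilon)$. By Step 4, $\Delta^*(x)$ is a root of a monic polynomial whose coefficients are within $O(\varepsilon)$ of those of $\Pi$. Hence $\Delta^*(x)$ is bounded and $|\Pi(\Delta^*(x);\theta)|=O(\varepsilon)$. This last quantity is the product of the distances from $\Delta^*(x)$ to the $N$ roots. ∎

**Corollary 3.** By (B.1), $\eta(e_1+e_0)=Q_1-Q_0-\delta_2$, where $\delta_2=0$ if $r=1$. Together with $e_1-e_0=\eta$, this identifies $e_0$ and $e_1$ on a dense set, and hence on $\pi(\mathcal X)$ by continuity.

Let $g_1(p)=E[U_1\mid V\le p]$ and $g_0(p)=E[U_0\mid V>p]$. Differentiation gives $g_1'(p)=e_1(p)/p$ and $g_0'(p)=-e_0(p)/(1-p)$. Also

$$m_{d1}(x,v)=\mu_{d1}(x)+g_d(v)-g_d(\pi(x))+e_d(v).$$

Subtracting the two states gives (6). ∎

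## Appendix C. Proofs of Theorems 2–4

Let $n_d(z)$ be the true moment series of $Y_d$ at the margin.

**Theorem 2.** Put $L=L_0+L_1$. Write $a=a^{\text{true}}+\beta$ with $\beta\in\mathbb R^L$, so that $G_d=n_d+\sum_l\beta_{dl}\Gamma_{dl}$. Define

$$F_k(\beta,\mu)=k!\,[z^k](\log G_1-\log G_0),$$

and let $\dot F_k$ be the part of $F_k$ that is linear in $\beta$. The system $(\mathrm E_K)$ says that $\delta_k=F_k$ for $k\le r$ and $F_k=0$ for $r<k\le K$.

Say that $\beta$ has type $(d,l)$ if $\beta_{dl}\ne0$ and $\beta_{dl'}=0$ for all $l'>l$. Every nonzero $\beta$ has a type. For such a $\beta$ and $k+l\ge2$, both $F_k$ and $\dot F_k$ have the form

$$\pm k\beta_{dl}\,\mu_{d,k+l-1}+\big(\text{terms free of }\mu_{dj}\text{ for all }j\ge k+l-1\big).$$

Let $\beta$ range over a semialgebraic set of vectors of one type, of dimension at most $s$. Impose $s+1$ such equations with distinct values of $k$. Solving them in order expresses $s+1$ coordinates of $\mu$ as rational functions of $\beta$ and the other coordinates. The values of $\mu$ that admit a solution thus form a semialgebraic set of less than full dimension, whose closure is null. We use this count finitely many times.

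(i) A false solution has $\beta\ne0$ and $F_k=0$ for $k=r+1,\dots,K^*+1$. These are $L+1$ equations, and the count applies with $s=L$.

(ii) The Jacobian is singular exactly when some $\beta\ne0$ satisfies $\dot F_k=0$ for $k=r+1,\dots,K^*$. These are $L$ equations. After normalizing $\beta_{dl}=1$, the count applies with $s=L-1$.

(iii) Consider the $L$ equations $\dot F_k=0$ for $k\in\{1,r+1,\dots,K^*-1\}$. If a nonzero solution has a type with $l\ge1$, the count in (ii) applies. Otherwise only $\beta_{00}$ and $\beta_{10}$ can be nonzero, and $\dot F_1=0$ makes them equal. Then $L\ge2$, we may set both to one, and the equation for $k=r+1$ gives the count with $s=0$.

Outside a closed null set, the map $\beta\mapsto(F_1,F_{r+1},\dots,F_{K^*-1})$ is therefore locally invertible at zero. Every number close to $\Delta^*(x)$ is the value of $\delta_1$ at a solution of $(\mathrm E_{K^*-1})$ with small $\beta$.

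It remains to realize such a solution by a structure. Take a smooth even function $\chi$ with small support, $\chi(0)=1$, and $\int\chi=0$. Take bounded functions $\psi_d$, linear in $\beta$ and supported on the intervals in the hypothesis, such that

$$\int\psi_d=0,\qquad \int y^k\psi_d(y)\,dy=k\sum_l\beta_{dl}\mu_{d,k+l-1}\quad(1\le k<K^*).$$

For $x'$ near $x$, add $\chi(v-\pi(x'))\psi_d(y)\,dy$ to the law of $Y_d$ given $X=x'$ and $V=v$, and couple the two potential outcomes in any way. For small $\beta$, these are probability laws satisfying Assumption R.

The observed distribution is unchanged, because $\chi$ integrates to zero on each half-line. The moments at the margin are now those of $G_d$, so Assumption TE holds. Equations (3) and (4) then give Assumption DE. ∎

**Theorem 3.** The true structure satisfies the assumptions of every order. Let $t=\Phi^{-1}(\pi(x))$ and $\rho_d=\operatorname{Cov}(U_d,\Phi^{-1}(V))$. Let $M=\Phi/\varphi$, where $\varphi$ is the standard normal density. Completing the square gives

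$$\phi_d(z):=E[e^{zY}\mid X=x,D=d]=n_d(z)\frac{M(\omega_d(z))}{M(\omega_d(0))},\qquad \omega_1=t-\rho_1z,\quad\omega_0=\rho_0z-t.$$

We have $\Gamma_{dl}=z\phi_d^{(l)}$ and $M'(\omega)=1+\omega M(\omega)$, and $\log n_d$ is a polynomial. Every candidate series therefore has the form

$$G_d=n_dP_d,\qquad P_d=A_d(z)+B_d(z)M(\omega_d(z)),\qquad P_d(0)=1,$$

with real polynomials $A_d$ and $B_d$. We take $B_d=0$ if $\rho_d=0$.

Call an end of the real line *slow* for $P_d$ if $\log|P_d(z)|=O(\log|z|)$ there. If $B_d=0$, both ends are slow. Suppose $B_d\ne0$. As $\omega\to-\infty$, $M$ has the asymptotic series $\sum_j(-1)^j(2j-1)!!\,|\omega|^{-2j-1}$. This series diverges, so it is not the expansion of a rational function. The asymptotic series of $P_d$ is therefore nonzero, and that end is slow. At the other end, $z^{-2}\log|P_d|\to\rho_d^2/2>0$.

Suppose $(a,\tilde\delta)$ solves $(\mathrm E_K)$ for all $K$, and put $Q=q(\,\cdot\,;\tilde\delta-\delta)$. Then $P_1=e^QP_0$ as entire functions.

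If $P_0$ and $P_1$ share a slow end, the polynomial $Q$ is $O(\log|z|)$ there, and so $Q=0$. Otherwise $Q(z)/z^2$ tends to $\rho_1^2/2>0$ at one end and to $-\rho_0^2/2<0$ at the other. No polynomial does this. Thus $\tilde\delta=\delta$.

Finally, the solution sets of $(\mathrm E_K)$ are decreasing algebraic sets. By Hilbert's basis theorem, they stabilize at a finite $K$. ∎

**Theorem 4.** The coefficients of $\Pi$ are smooth near $\theta$. Hence $\Pi(\Delta^*(x);\hat\theta)=O_p(n_h^{-1/2})$, and factoring the polynomial gives (i).

In (ii), $\theta\in\Theta_n$ implies coverage. Any root $t$ of $\Pi(\,\cdot\,;\theta')$ is $O_p(1)$, uniformly over $\theta'\in\Theta_n$, because the polynomial is monic. So $\Pi(t;\theta)=O_p(n_h^{-1/2})$ uniformly, and factoring gives the lengths.

In (iii), compactness, continuity, and uniqueness of the solution give consistency. The matrix $g_\vartheta$ has full column rank by Theorem 2(ii). Expanding the first-order condition gives $\hat\vartheta-\vartheta=-\Omega(\hat\theta-\theta)+o_p(n_h^{-1/2})$. ∎

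## Appendix D. Proofs of Theorems 5–7

**Theorem 5.** Every admissible structure satisfies $G_1(z)=e^{cz}G_0(\lambda z)$ to all orders. Use the construction of Appendix A with $r=1$, keeping all coefficients of the series. Replacing $z$ by $\lambda z$ in $\mathcal V_0$ replaces $w_{0jk}$ by $\lambda^{k-j}w_{0jk}$. These coordinates are polynomials in $\lambda$, so they are also defined at $\lambda=0$.

Let $Z\subset\mathbb C^2$ be the set of $(c,\lambda)$ at which the matrix $\mathbf A$, with all rows $k>L_1$, has a nonzero null vector. This is an algebraic set. It is determined by the data and contains the identified set.

By Step 4 of Appendix A, on $Z$ the coordinate $c$ solves a monic equation whose coefficients are polynomials in $\lambda$. The projection of $Z$ onto $\lambda$ therefore has finite fibers and a closed image. The image is finite or cofinite, so it is finite or all of $\mathbb C$. It suffices to show that it omits zero.

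Suppose $(c,0)\in Z$. Then $\mathcal V_1$ contains $e^{cz}B(z)$ for a nonzero polynomial $B$. Let $f^*$ and $f$ be the densities in (a) and (b). Since $\mathcal V_1$ is spanned by $n_1$ and the $\Gamma_{1l}$, there are a constant $\alpha$ and a polynomial $b$ with

$$\alpha\int e^{zy}f^*(y)\,dy+z\int e^{zy}b(y)f(y)\,dy=e^{cz}B(z).$$

By (c), this identity of series holds as an identity of functions on a strip around the imaginary axis. On that axis the left side grows at most linearly, which forces $c$ to be real.

Fourier inversion now says that $\alpha f^*-(bf)'$ is a nonzero distribution supported at the single point $c$. This is impossible, because it is a locally integrable function. ∎

The last two theorems rest on one lemma. Its use of a Wronskian to force a vanishing subsum follows the method for unit equations in function fields (Brownawell and Masser, 1986).

**Lemma D.1.** *For $j=1,\dots,J$, let $\mathcal A_j$ be a real affine space of formal series of dimension at most $L_j$, all with constant term $\kappa_j$. Suppose that no nonempty proper subset of the $\kappa_j$ sums to zero. Put $S=J+\sum_jL_j$, and let $K\ge r\binom S2$. Consider real polynomials $q_j$ of degree at most $r$, with $q_j(0)=0$ and $q_1=0$. Only finitely many tuples $(q_1,\dots,q_J)$ satisfy*

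$$\sum_je^{q_j}A_j\equiv0\pmod{z^{K+1}}\quad\text{for some }A_j\in\mathcal A_j.\tag{D.1}$$

*Proof.* In the coefficients of the $q_j$ and the affine coordinates of the $A_j$, (D.1) defines a real algebraic set. Such a set is a finite union of images of open cubes under maps that are analytic and algebraic (Bochnak, Coste, and Roy, 1998, Proposition 2.9.10). If there were infinitely many tuples, there would thus be an analytic and algebraic arc of solutions, indexed by $\tau$, along which the tuple is not constant.

Put $i$ and $j$ in the same class if $q_i-q_j$ does not depend on $\tau$. There are at least two classes. For each class $g$, choose a representative $q_g$. Let the functions $u_{gi}(\tau)$ be a basis for the real span of the constant $1$ and the coordinates of the $A_j$ with $j\in g$. Then

$$\sum_{j\in g}e^{q_j}A_j=e^{q_g(z;\tau)}\sum_iu_{gi}(\tau)\psi_{gi}(z),\tag{D.2}$$

where the series $\psi_{gi}$ do not depend on $\tau$. The number $S'$ of pairs $(g,i)$ is at most $S$.

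Differentiate (D.1) $k$ times in $\tau$, for $k=0,\dots,S'-1$. This gives

$$\sum_{g,i}W_{k,gi}\,e^{q_g}\psi_{gi}\equiv0\pmod{z^{K+1}},\qquad W_{k,gi}=e^{-q_g}\,\partial_\tau^k(u_{gi}e^{q_g}).$$

Each $W_{k,gi}$ is a polynomial in $z$ of degree at most $rk$. Hence $\det W$ has degree at most $r\binom{S'}2\le K$.

We claim that $\det W$ is not identically zero. Choose a real $z_0$ at which the functions $\gamma_g(\tau)=q_g(z_0;\tau)$ have nonconstant differences; all but finitely many $z_0$ qualify. Up to a positive factor, $\det W(z_0,\tau)$ is the Wronskian of the analytic functions $u_{gi}e^{\gamma_g}$. It suffices to show that they are linearly independent, which we do by Liouville's classical argument.

A dependence would give a relation $\sum_gu_ge^{\gamma_g}=0$ with algebraic coefficients $u_g$, not all zero. Take such a relation with the fewest terms on any subinterval. Divide it by its first term and differentiate. The resulting relation is shorter, so all its coefficients vanish. Thus $d\gamma=-du/u$ for some nonconstant algebraic $\gamma$ and nonzero algebraic $u$. On a compact Riemann surface where both are meromorphic, $d\gamma$ has a pole of order at least two, whereas $du/u$ has only simple poles. This contradiction proves the claim.

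Fix $\tau$ at which $\det W$ is a nonzero polynomial in $z$. It vanishes at zero to order at most $K$. Cramer's rule gives $\det W\cdot e^{q_g}\psi_{gi}\equiv0\pmod{z^{K+1}}$, so every $\psi_{gi}(0)$ is zero. Setting $z=0$ in (D.2) yields $\sum_{j\in g}\kappa_j=0$ for a proper class $g$, contrary to the hypothesis. ∎

**Theorem 6.** Define

$$\Psi_j(z\mid x)=\sum_kE[Y^k1\{D=j\}\mid X=x]\frac{z^k}{k!},\qquad O(x')=\max_j\{y_j(x',\xi)-c_j(x')\}.$$

The moment series of $O(x')$ is $\sum_je^{-zc_j(x')}\Psi_j(z\mid x')$. Its derivative at $x$ is

$$\sum_je^{-zc_j}\big(\partial\Psi_j-z\,\partial c_j\,\Psi_j\big).$$

The maximizer at $x$ is almost surely unique, so $\partial O=b_D(Y)-\partial c_D$. By dominated convergence applied to each moment, the same derivative equals

$$z\sum_je^{-zc_j}\Big(\sum_{l<L_j}b_{jl}\Psi_j^{(l)}-\partial c_j\,\Psi_j\Big),$$

where the superscript denotes differentiation in $z$. The terms in $\partial c_j$ cancel, leaving

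$$\sum_je^{-zc_j}\Big(\partial\Psi_j-z\sum_{l<L_j}b_{jl}\Psi_j^{(l)}\Big)=0.$$

The $j$-th bracket lies in an observable affine space of dimension at most $L_j$ and has constant term $\partial p_j$. By (d), Lemma D.1 applies with $r=1$. ∎

**Theorem 7.** Define $\Psi_d(z\mid x)$ as above. Up to the factor $\pi(1)-\pi(0)$, the moment series of $Y_1$ and $Y_0$ among compliers with $X=0$ are

$$e^{-\alpha_1z}\Psi_1(z\mid1)-\Psi_1(z\mid0)\qquad\text{and}\qquad\Psi_0(z\mid0)-e^{-\alpha_0z}\Psi_0(z\mid1).$$

The cumulant restriction therefore gives

$$-\Psi_1(z\mid0)+e^{-\alpha_1z}\Psi_1(z\mid1)-e^q\Psi_0(z\mid0)+e^{q-\alpha_0z}\Psi_0(z\mid1)\equiv0\pmod{z^{6r+1}}.$$

The four constant terms are $-\pi(0)$, $\pi(1)$, $\pi(0)-1$, and $1-\pi(1)$. By hypothesis, no nonempty proper subset of them sums to zero. Lemma D.1, with $J=S=4$, leaves finitely many values of $(\alpha_0,\alpha_1,q)$. The average effects for compliers are $q'(0)$ at $X=0$ and $q'(0)+\alpha_1-\alpha_0$ at $X=1$. ∎
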